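# Partition Constrained Min-Cut with No Loss in Cut Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition constrained minimum cut (PCut) is the cheapest cut whose two sides both meet a size threshold. It was proposed for clustering imbalanced data, and it is NP-hard. Known approximations for general graphs give up cut value, although the value is what identifies a density valley and the threshold only rejects outliers. We show that the whole loss can be moved to the threshold. On every weighted graph, a deterministic polynomial-time algorithm finds a cut whose value is *at most* the PCut optimum, with the threshold relaxed by a factor $O(\log^2 n)$. For bisections, a randomized version needs a factor $O(\log^{3/2}n\sqrt{\log\log n})$. We also show that a factor $(\log n)^{1-\varepsilon}$ is impossible under a standard type of complexity assumption. On outlier-free graphs $O(\log n)$ suffices, and the lower bound still holds.

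## 1 Introduction

Spectral clustering trades cut value against balance, so it may split a large cluster instead of separating a small one. Qian and Saligrama [1] proposed to minimize the cut value alone, subject to a lower bound on cluster size (see also [2]). Since this problem is NP-hard, they search among spectral cuts of a family of rank-modulated graphs, without a guarantee on the value found. They also observe that density valleys appear as *flat spots*, that is, ranges of the threshold over which the optimal value does not change.

Their formulation suggests an unusual notion of approximation. The threshold is a rough choice made by the user, whereas a cut with twice the optimal value may miss the valley altogether. We therefore ask how far the threshold must be relaxed before the optimal *value* can be reached in polynomial time.

**Our Contributions:**
We show that a polylogarithmic relaxation is both sufficient and necessary. If some cut of value at most $c$ has at least $a$ vertices on each side, we find a cut of value at most $c$ with $\Omega(a/\log^2 n)$ vertices on each side (Theorem 1). Nothing is assumed about the graph or its weights. In particular, PCut is solved exactly at the lower end of every flat spot that spans such a factor.

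Conversely, a relaxation by $(\log n)^{1-\varepsilon}$ is impossible unless 3SAT has a $2^{N^{1-\Omega(1)}}$-time algorithm (Theorem 2). On graphs without weakly attached small sets, the upper and lower exponents both equal one. For general graphs a gap between the exponents remains.

**Related Work:**
For balanced cuts, Leighton and Rao [3] and Arora, Rao and Vazirani [4] lose factors $O(\log n)$ and $O(\sqrt{\log n})$ in value, with a constant relaxation of size. Räcke [5] loses $O(\log n)$ at the exact size, and Bansal et al. [6] treat imbalanced sizes. A recent preprint [7] shows that every constant-factor approximation of uniform sparsest cut is NP-hard.

A factor $1+\varepsilon$ in value is possible for planar bisection with relaxed balance [8], and for sparsest cut when small sets expand well [9]. Optimal values have been reached in time exponential in the cut size [10, 11], and for cut problems under stability assumptions [12]. Budgeted cut problems are studied in [13, 14], where the algorithm of [13] for budgeted multicut is allowed to exceed the budget. We know of no earlier polynomial-time algorithm for general graphs that matches the optimal value with a polylogarithmic relaxation of size.

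We use several known tools: spreading metrics [15], region growing [3], orthogonal separators [16, 6], and flow-based trimming [17, 18]. Our spreading flows resemble the small-set expander flows of [9]. Finding cores that an optimal cut does not split is the strategy of Kawarabayashi and Thorup [19] for global minimum cut. The lower bound uses the correspondence between minimum cuts and closed sets [20], which also underlies hardness results for balanced minimum $s$–$t$ cuts [21]. The main new ingredients are a flow program that halves the number of wrong seed vertices at a small additive cost, and a layered construction showing that about $\log n$ such costs must be paid.

Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the theorems, Section 5 their consequences, and Section 6 concludes. Full proofs of the theorems are in the Appendix.

## 2 PCut with a Relaxed Threshold

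Let $G=(V,E,w)$ be an undirected graph with $n$ vertices and nonnegative integer weights. Logarithms are to base 2. Write $Cut(Z)$ for the weight of the edges leaving $Z$, and let $\mathrm{bal}(Z)=\min\{|Z|,n-|Z|\}$. For an integer $1\le b\le n/2$, define

$$PCut(b)=\min\{Cut(Z):\mathrm{bal}(Z)\ge b\}.\tag{1}$$

This is the objective of [1] with $b=\delta n$.

**Definition 1.** Given a threshold $b$ and a rational budget $c>0$, a set $T$ is *admissible* if $\mathrm{bal}(T)\ge b$ and $Cut(T)\le c$.

We want to find an admissible set whenever $PCut(a)\le c$. The ratio $a/b$ is called the *slack*.

### 2.1 Outliers

Fix $\gamma=1/400$. We will look for a set $J$ with $|J|<b$ and a scale $s_0\ge b$ such that

$$Cut(Z)\ \ge\ \gamma c\,\min\Big\{1,\frac{|Z\setminus J|}{s_0}\Big\}\qquad\text{whenever } |V\setminus Z|\ge s_0 .\tag{2}$$

**Definition 2.** $G$ is *outlier-free* for $(b,c)$ if (2) holds with $J=\emptyset$ and $s_0=b$.

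This condition still allows singletons to be far cheaper than $c$, so the size constraint remains essential.

### 2.2 Using Seeds for PCut

Suppose that we knew large sets $A$ and $B$ on opposite sides of an optimal cut $S$. A minimum cut separating $A$ from $B$ would then be admissible. However, one misplaced vertex can destroy this conclusion. We measure the quality of a pair of seeds by

$$\mathrm{err}_S(A,B)=|A\setminus S|+|B\cap S| .$$

Our task is to drive this number to zero without knowing $S$ and without using up the seeds. The sets $A$ and $B$ may overlap along the way.

## 3 Our Algorithm

| **Main Algorithm: PCut by Seed Cleaning** |
|---|
| 1. Find a set $J$ satisfying (2). |
| 2. Generate a list of candidate seeds of size $m$. |
| 3. For every ordered pair of candidates, delete $J$ from both and clean the pair $L$ times. |
| 4. Separate each cleaned pair by a minimum cut. |

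Any step may come across an admissible set, in which case we return it and stop. The scale $s_0$ is fixed in the proof of Theorem 1. With a large integer constant $C_2$, set

$$L=\lfloor\log n\rfloor+1,\qquad m=C_2s_0L,\qquad e_i=s_0+2^{-i}\,\frac{\gamma m}{2304}\quad(0\le i<L).$$

**(1) Outlier Removal:**
An *outlier set* is a set $J$ with $|J|<b$ and $Cut(J)\le c|J|/(3b)$. We start from $J=\emptyset$.

For an integer scale $s$, put $\varphi=c/(32s)$. The *spreading program* asks for probability vectors $\pi_v$ on $V$, one for each $v\notin J$, with entries at most $1/s$. It requires that $\varphi\pi_v(x)$ units can be sent from $v$ to $x$, simultaneously for all $v$ and $x$, within the capacities $w$. This is a linear program, and any solution satisfies

$$\varphi\sum_{v\in Z\setminus J}\pi_v(V\setminus Z)\le Cut(Z)\qquad\text{for all }Z\subseteq V.\tag{3}$$

If the program is infeasible, its dual yields an admissible set or a larger outlier set. We run it at all scales $s_0\le s\le n-b$. The randomized version uses a semidefinite program instead.

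**(2) Seed Generation:**
We solve the spreading program at scale $m$, with its own outlier set. Each vector $m\pi_v$ is written as a convex combination of indicators of $m$-element sets. These sets form the list.

**(3) Seed Cleaning:**
In round $i$, put $e=e_i$, $\eta=64e/(\gamma m)$ and $\psi=\gamma c/(2e)$. The current seeds define a demand

$$D(Z)=c\Big(\frac{|Z\cap A|}{|A|}-\frac{|Z\cap B|}{|B|}\Big)=c\Big(1-\frac{|A\setminus Z|}{|A|}-\frac{|B\cap Z|}{|B|}\Big).\tag{4}$$

We solve a linear program for an antisymmetric flow $f$, vertex variables $u\in[0,1]^V$ and edge variables $z$:

$$\sum_y f(x,y)=D(\{x\}),\qquad |f(x,y)|\le(1-\eta z_{xy})\,w_{xy},\tag{5}$$

$$\begin{gathered}0\le z_{xy}\le\min\{u_x,u_y\},\qquad \sum_{xy\in E}w_{xy}(u_x+u_y-2z_{xy})\le4c,\\ \sum_{x\in A}(1-u_x)\le\eta m,\qquad\sum_{x\in B}(1-u_x)\le\eta m .\end{gathered}\tag{6}$$

Thus $f$ carries the full budget from $A$ to $B$. It leaves spare capacity in a fractional region $(u,z)$ that has small boundary and contains nearly all the seeds.

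For $\tau\in(0,1)$, let $U=\{x:u_x>\tau\}$ and $H=\{xy:z_{xy}>\tau\}$. Every edge of $H$ has both ends in $U$. For $x\in U$, let $\delta(x)$ be the weight of the edges at $x$ that are not in $H$. By one minimum cut computation, find $K_\tau\subseteq U$ minimizing

$$\Phi(K)=Cut_H(K)+\delta(K)+\psi\,|(A\cap U)\setminus K|,\tag{7}$$

where $Cut_H$ counts only edges of $H$ and $\delta(K)=\sum_{x\in K}\delta(x)$. With $\tau$ uniform, the new seed is

$$A'=\{x\in A:\ \Pr[x\in K_\tau]\ge1/2\}.$$

We define $B'$ in the same way, with $B$ in place of $A$. Only polynomially many pairs $(U,H)$ occur, so these probabilities can be computed exactly.

**(4) Final Cut:**
For each cleaned pair with $A\cap B=\emptyset$, we compute a minimum cut separating $A$ from $B$. We return the cheapest of these cuts.

**Remark:** The constants are large and have not been optimized. Our aim is to determine the complexity of the problem, and we make no claim about practical performance.

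## 4 Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $a\le n/2$ be an integer with $PCut(a)\le c$. Given $G$, $b$ and $c$, an admissible set can be found*

1. *in deterministic polynomial time, if $a\ge Cb\log^2n$;*
2. *in randomized polynomial time with high probability, if $a\ge Cb\log^{3/2}n\,\sqrt{\log(n/b)}$;*
3. *in deterministic polynomial time, if $a\ge Cb\log n$ and $G$ is outlier-free for $(b,c)$.*

*In cases 1 and 2 no budget needs to be supplied: one can find a set $T$ with*

$$\mathrm{bal}(T)\ge b\qquad\text{and}\qquad Cut(T)\le PCut(a).$$

The proof has three steps.

1. Unless we find an admissible set, we obtain (2) and a pair of seeds with small constant relative error.
2. Unless we find an admissible set, (5)–(6) is feasible. The flow then nearly saturates the unknown optimal cut, so little of that cut lies in the region with spare capacity.
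3. Hence each round halves the error. The rounds remove geometrically decreasing fractions of the seeds, plus $O(s_0)$ vertices each.

The next theorem shows that the factor $\log n$ from the last step is essentially unavoidable. We use the *Almost-Exponential Time Hypothesis* (Almost-ETH) of [22]: for no $\beta>0$ can 3SAT on $N$ variables be decided in time $O(2^{N^{1-\beta}})$.

**Theorem 2.** *Assume Almost-ETH and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm, given $G$, $c$ and $b\le n/(\log n)^{1-\varepsilon}$, can distinguish*

$$PCut(\lfloor n/2\rfloor)\le c\qquad\text{from}\qquad PCut(b)>c .$$

*This holds even if the weights are polynomially bounded and $G$ is outlier-free for $(b,c)$.*

The hard graph attaches a dense subgraph instance to a chain of expander layers, each of width $\Theta(b)$. To meet the budget, one side of a balanced cut must contain many edges of the instance, together with everything downstream of them. The downstream set grows by a constant factor per layer. A gap $g$ in the instance therefore becomes a gap $\Omega(\log g)$ in balance.

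## 5 Consequences

### 5.1 Flat Spots

**Corollary 1.** *Let $a$ and $b$ be as in case 1 or 2 of Theorem 1. If $PCut(b)=PCut(a)$, the algorithm returns an optimal solution of (1).*

Indeed, the output is feasible for threshold $b$ and has value at most $PCut(a)=PCut(b)$. The optimum need not be unique, and no gap to the second-best cut is needed.

### 5.2 Cuts under a Strict Budget

**Corollary 2.** *The following problems have polynomial-time $O(\log^2n)$-approximations that never exceed the budget $c$. Under Almost-ETH, neither has a polynomial-time $(\log n)^{1-\varepsilon}$-approximation.*

- *Maximize $\mathrm{bal}(T)$ subject to $Cut(T)\le c$.*
- *Delete edges of total weight at most $c$ so as to disconnect as many pairs of vertices as possible.*

*Proof.* For the first problem, apply Theorem 1 for every $b$. Also try a global minimum cut, which suffices when the optimum is $O(\log^2n)$. The lower bound is Theorem 2.

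The two problems are equivalent up to constant factors. A set $T$ separates at least $n\,\mathrm{bal}(T)/2$ pairs. Conversely, suppose a deletion leaves a largest component of size $n-r$. Then at most $nr$ pairs are separated, and some union of components has balance at least $r/3$. To see this, take the largest component if it has at least $n/3$ vertices, and otherwise take a union of size between $n/3$ and $2n/3$. ∎

### 5.3 More Than Two Clusters

Theorem 1 has no analogue for three clusters.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$. It is NP-hard to find a 3-partition with parts of size at least $n^\varepsilon$ that costs no more than the best 3-partition with parts of size at least $n/4$.*

*Proof.* Take an instance of the NP-hard three-terminal cut problem [23], with $N$ vertices and total weight $w_0$. Attach $N^{\lceil2/\varepsilon\rceil}$ leaves to each terminal by edges of weight $w_0+1$. An optimal terminal cut gives parts of size at least $n/4$. A partition that costs no more cuts no leaf edge. If its parts have size at least $n^\varepsilon>N$, each part contains a terminal, so it is an optimal terminal cut. ∎

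## 6 Conclusion

The optimal PCut value can be reached in polynomial time once the size threshold is relaxed by a polylogarithmic factor. Under Almost-ETH, a relaxation of this kind is necessary. On outlier-free graphs the right power of $\log n$ is one. For bisections in general graphs, our lower and upper exponents are $1$ and $3/2$, and we have not closed this gap. The extra factor in the algorithm comes entirely from locating the outlier set $J$.

## Appendix: Proofs of Theorems

Below, $C_1\ge4$ is an absolute constant large enough for Lemmas 3 and 5, and $C_2\ge\max\{C_1,1152/\gamma\}$. In Lemmas 1–6 we assume $n\ge4b$ and $b\le s_0\le n/2$.

**Proof of Theorem 1:**
In the three cases take, respectively,

$$s_0=\lceil C_1b\log n\rceil,\qquad s_0=\Big\lceil C_1b\sqrt{\log n\log(n/b)}\Big\rceil,\qquad s_0=b .$$

If $C$ is large enough, then in each case

$$n/2\ \ge\ a\ \ge\ 128\cdot2304\,m/\gamma .\tag{8}$$

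This implies the size assumptions of the lemmas. Suppose that no step stops early with an admissible set. Then we have a set $J$ with $|J|<b$ that satisfies (2). This follows from Lemma 3 in cases 1 and 2, and holds with $J=\emptyset$ in case 3.

Fix $S$ with $\mathrm{bal}(S)\ge a$ and $Cut(S)\le c$. Apply Lemma 4 to $S$ and to $V\setminus S$. After $J$ is deleted, some pair from the list satisfies

$$3m/4\le|A|,|B|\le m,\qquad \mathrm{err}_S(A,B)\le128m^2/a\le\gamma m/2304 .$$

The choice of $C_2$ gives

$$\sum_{i<L}e_i\le Ls_0+\frac{\gamma m}{1152}\le\frac{\gamma m}{576}.$$

By Lemma 1, all rounds together remove at most $(144/\gamma)(\gamma m/576)=m/4$ vertices from each seed. Hence the sizes stay in $[m/2,m]$, and the lemma applies in every round.

By induction, the error before round $i$ is at most $2^{-i}\gamma m/2304\le e_i$, and that round halves it. After $L$ rounds the error is less than 1, so $A\subseteq S$ and $B\cap S=\emptyset$. A minimum cut separating $A$ from $B$ then has value at most $c$ and balance at least $m/2\ge b$.

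For the last assertion, run the algorithm with budgets $j+\frac12$, where $j$ is an integer between 0 and the total weight. It succeeds whenever $j\ge PCut(a)$, and success can be checked. Binary search finds a $j$ at which it succeeds, such that either $j=0$ or it fails at $j-1$. Then $j\le PCut(a)$. Since the weights are integers, the cut returned has value at most $j$. ∎

**Proof of Theorem 2:**
Manurangsi [22, Theorem 1] proves the following under Almost-ETH, for every $\varepsilon'\in(0,1)$. Given an $N$-vertex graph and an integer $k$, no polynomial-time algorithm distinguishes between these cases:

- the graph has a $k$-clique;
- every $k$ vertices span at most $\xi\binom k2$ edges, where $\xi=2^{-(\log N)^{1-\varepsilon'}}$.

We may assume that $k\ge2$ and that $N$ is large. Take

$$\varepsilon'=\varepsilon/3,\qquad \ell=\lceil(\log N)^{1-\varepsilon/2}\rceil,\qquad g=5^\ell,\qquad \mu=\binom k2 .$$

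Then $2g^2\xi<1$. In the second case, averaging over $k$-subsets shows that any set of at most $gk$ vertices spans at most $\xi g^2k^2/2\le2g^2\xi\mu<\mu$ edges.

If the graph has fewer than $\mu$ edges, or if $gk>N$, counting its edges therefore decides the instance. Otherwise we apply Lemma 7. Since $n\le N^3$, we have $n/b\ge\ell/300\ge(\log n)^{1-\varepsilon}$. An algorithm as in the theorem would thus distinguish the two cases. ∎

**Lemma 1 (cleaning).** *Assume (2). Let $A,B\subseteq V\setminus J$ have sizes in $[m/2,m]$, and let $s_0\le e\le\gamma m/128$. One cleaning round finds, in polynomial time, either an admissible set or sets $A'\subseteq A$ and $B'\subseteq B$ with*

$$|A\setminus A'|,\ |B\setminus B'|\le144e/\gamma .$$

*In the latter case, every $S$ with $\mathrm{bal}(S)\ge s_0$, $Cut(S)\le c$ and $\mathrm{err}_S(A,B)\le e$ satisfies*

$$\mathrm{err}_S(A',B')\le\tfrac12\,\mathrm{err}_S(A,B).$$

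*Proof.* We have $\eta\le1/2$ and $m\ge4s_0/\gamma$. By Lemma 2 we may assume that we have a solution of (5)–(6). Write $Cut_z$ for the cut function with weights $w_{xy}z_{xy}$. Averaging over $\tau$ gives

$$\mathbb E|A\setminus U|\le\eta m,\qquad \mathbb E\,\delta(U)=\sum_{xy\in E}w_{xy}(u_x+u_y-2z_{xy})\le4c,\qquad \mathbb E\,Cut_H=Cut_z .$$

*Size.* Write $K=K_\tau$. Since $\Phi(K)\le\Phi(U)=\delta(U)$, we get

$$\mathbb E|A\setminus K|\le\eta m+4c/\psi=72e/\gamma .$$

Each vertex of $A\setminus A'$ lies outside $K$ with probability more than $1/2$. Hence $|A\setminus A'|\le144e/\gamma$.

*Error.* Write $\mathrm{err}=\mathrm{err}_S(A,B)$. The net flow out of $S$ is $D(S)$, so (4) and (5) give

$$c-\frac{2c\,\mathrm{err}}m\ \le\ D(S)\ \le\ Cut(S)-\eta\,Cut_z(S).$$

Since $Cut(S)\le c$, it follows that

$$Cut_z(S)\le\frac{2c\,\mathrm{err}}{\eta m}.\tag{9}$$

Let $W=K\setminus S$, and write $w_H(X,Y)$ for the weight of the edges of $H$ between $X$ and $Y$. The inequality $\Phi(K\setminus W)\ge\Phi(K)$ reads

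$$w_H(W,U\setminus K)+\delta(W)\le w_H(W,K\setminus W)+\psi|A\cap W| .$$

Every edge between $W$ and $K\setminus W$ crosses $S$. Therefore

$$Cut(W)\le w_H(W,K\setminus W)+w_H(W,U\setminus K)+\delta(W)\le2\,Cut_H(S)+\psi|A\cap W| .$$

On the other hand $V\setminus W\supseteq S$, so (2) applies to $W$. Using $A\cap J=\emptyset$, $|A\cap W|\le e$ and $s_0\le e$, we obtain

$$Cut(W)\ge\gamma c\,|A\cap W|/e=2\psi|A\cap W| .$$

The two bounds give $\psi|A\cap W|\le2\,Cut_H(S)$. By (9) and the identity $\psi\eta m=32c$,

$$|A'\setminus S|\le2\,\mathbb E|A\cap W|\le\frac{4\,Cut_z(S)}\psi\le\frac{\mathrm{err}}4 .$$

The same argument, with $B$ and $V\setminus S$ in place of $A$ and $S$, bounds $|B\setminus B'|$ and gives $|B'\cap S|\le\mathrm{err}/4$. ∎

**Lemma 2 (a flow with spare capacity).** *Assume (2). Let $A,B\subseteq V\setminus J$ have sizes in $[m/2,m]$, where $m\ge4s_0/\gamma$, and let $0<\eta\le1/2$. In polynomial time one can find an admissible set or a solution of (5)–(6).*

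*Proof.* Suppose the program is infeasible. Without the equations in (5), it defines a nonempty polytope. The divergences of the flows in this polytope form a polytope that does not contain $(D(\{x\}))_{x\in V}$. Linear programming duality gives, in polynomial time, a strictly separating vector $p\in\mathbb R^V$. Maximizing over $f$, we get

$$\sum_xp_xD(\{x\})>\sum_{xy\in E}(1-\eta z_{xy})\,w_{xy}\,|p_x-p_y|$$

for every $(u,z)$ satisfying (6). Let $Z_t=\{x:p_x>t\}$. Since $D(V)=0$, the inequality says that

$$\int_{\mathbb R}\big[\,Cut(Z_t)-\eta\,Cut_z(Z_t)-D(Z_t)\,\big]\,dt<0.\tag{10}$$

We claim that one of the level sets $Z_t$ is admissible. Suppose not, and let $Z$ be a level set.

- If $\mathrm{bal}(Z)\ge b$, then $Cut(Z)>c\ge D(Z)$.
- If $\mathrm{bal}(Z)<b$, let $Y$ be the smaller side of the cut. By (2),
$$D(Z)\le|D(Y)|\le\frac{2c|Y\setminus J|}m\le\frac{\gamma c|Y\setminus J|}{2s_0}\le\frac{Cut(Z)}2 .$$

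Thus $D(Z)\le Cut(Z)$ for every level set. Call a level set *tight* if $(1-\eta)Cut(Z)<D(Z)$. A tight set falls under the first case, so $D(Z)>(1-\eta)c$. By (4), it satisfies

$$Cut(Z)\le2c,\qquad|A\setminus Z|\le\eta m,\qquad|B\cap Z|\le\eta m .\tag{11}$$

If no level set is tight, the choice $u\equiv1$, $z\equiv1$ contradicts (10).

Otherwise let $P\subseteq P'$ be the smallest and the largest tight level sets. Let $u$ be the indicator of $P\cup(V\setminus P')$. Let $z=1$ on edges inside $P$ and on edges inside $V\setminus P'$, and let $z=0$ elsewhere. Then

$$\sum_{xy\in E}w_{xy}(u_x+u_y-2z_{xy})=Cut(P)+Cut(P')\le4c .$$

Moreover, $\sum_{x\in A}(1-u_x)\le|A\setminus P|$ and $\sum_{x\in B}(1-u_x)\le|B\cap P'|$. So (6) holds by (11).

A tight level set lies between $P$ and $P'$. It therefore has $Cut_z=0$, and its integrand in (10) is nonnegative. For any other level set, the integrand is at least $(1-\eta)Cut(Z_t)-D(Z_t)\ge0$. This contradicts (10). ∎

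**Lemma 3 (outliers).** *If $s_0\ge C_1b\log n$, one can find in deterministic polynomial time an admissible set or an outlier set satisfying (2). If $s_0\ge C_1b\sqrt{\log n\log(n/b)}$, the same can be done in randomized polynomial time with high probability.*

*Proof.* For each integer $s\in[s_0,n-b]$ in turn, we enlarge $J$ until

$$Cut(Z)\ge\frac{\varphi}{3}|Z\setminus J|=\frac{c\,|Z\setminus J|}{96s}\qquad\text{for all }|Z|\le2s/3 .\tag{12}$$

Later enlargements of $J$ preserve this property.

These inequalities imply (2). For $|Z|\le n/2$, take $s=\max\{s_0,\lceil3|Z|/2\rceil\}$, which is at most $n-b$.

- If $|Z|\le s_0/2$, then $s=s_0$, and (12) gives (2).
- If $s_0/2<|Z|\le n/2$, then $s\le2|Z|$. Also $|Z\setminus J|\ge|Z|/2$, because $s_0\ge4b$. Hence $Cut(Z)\ge c/384$.
- If $|Z|>n/2$ and $|V\setminus Z|\ge s_0$, apply the previous case to $V\setminus Z$.

*Deterministic version.* Apply Lemma 5. For $|Z|\le2s/3$ we have $\pi_v(V\setminus Z)\ge1/3$, so (3) gives (12).

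*Randomized version.* We use the relaxation of [6]. Its variables are vectors $y_v$ with $\|y_v\|\le1$. Squared distances among these vectors and the origin must satisfy the triangle inequality. Writing $d(x,v)=\|y_x-y_v\|^2$, we minimize $\sum_{xv\in E} w_{xv}d(x,v)$ subject to

$$\sum_{v\notin J}\|y_v\|^2=1,\qquad\sum_x\min\{d(x,v),\|y_v\|^2\}\ge(n-2s/3)\|y_v\|^2\quad(v\in V).$$

As usual, we suppress the arbitrarily small numerical error in solving it.

A set $Z\not\subseteq J$ with $|Z|\le2s/3$ gives a solution of value $Cut(Z)/|Z\setminus J|$: assign one vector of squared length $1/|Z\setminus J|$ to all of $Z$, and zero elsewhere. So (12) holds if the optimum is at least $\varphi/3$.

Otherwise put $r_v=\|y_v\|^2/3$. The triangle inequalities through the origin make $r$ 1-Lipschitz. By the last constraint, at most $s$ vertices lie at distance less than $r_v$ from $v$. Lemma 6 applies with $R=1/3$. Unless it yields an admissible ball, the light vertices satisfy $\sum\|y_v\|^2\ge1/2$.

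We now use orthogonal separators [16], in the form of [6, Theorem 2.2]. One can sample in polynomial time a set $Q$ with the following properties, where $\alpha\ge1/\mathrm{poly}(n)$ and $\Gamma=O(\sqrt{\log n\log(2n/b)})$:

- $\Pr[v\in Q]=\alpha\|y_v\|^2$;
- $\Pr[x,v\in Q]\le\frac b{2n}\Pr[v\in Q]$ whenever $d(x,v)\ge\|y_v\|^2/24$;
- $Q$ separates $x$ from $v$ with probability at most $\alpha\Gamma d(x,v)$.

Condition on a light vertex $v$ belonging to $Q$. Fewer than $b$ vertices lie within distance $\|y_v\|^2/24$ of $v$, and $Q$ contains at most $b/2$ others in expectation. So $|Q|\le2b$ with conditional probability at least $1/2$. It follows that

$$Y=|Q\setminus J|\,\mathbf 1\{|Q|\le2b\}-\frac{Cut(Q)}{2\Gamma\varphi}$$

has mean at least $\alpha/4-\alpha/6=\alpha/12$. Since $Y\le n$, polynomially many samples include one with $Y>0$, except with exponentially small probability.

For large $C_1$ we have $2\Gamma\varphi\le c/(3b)$, so this sample satisfies condition (13) below. As shown there, $J\cup Q$ is admissible or is a larger outlier set. We repeat this at most $b$ times. ∎

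**Lemma 4 (seeds).** *Let $C_1b\log n\le m\le n-b$ and $a\ge2b$. In polynomial time one can find an admissible set or a list of at most $n^2$ sets of size $m$ with the following property. For every $Z$ with $|Z|\ge a$ and $Cut(Z)\le c$, some set $A$ in the list has $|A\setminus Z|\le64m^2/a$.*

*Proof.* Apply Lemma 5 at scale $m$, starting from the empty outlier set, and let $J'$ be the resulting outlier set. Each $m\pi_v$ lies in the polytope $\{y\in[0,1]^V:\sum_xy_x=m\}$, whose vertices are the indicators of $m$-element sets. Decompose it into at most $n$ vertices, and list all the sets that occur.

By (3), $\sum_{v\in Z\setminus J'}\pi_v(V\setminus Z)\le32m$. Since $|Z\setminus J'|\ge a/2$, some $v$ has $\pi_v(V\setminus Z)\le64m/a$. Some set $A$ in its decomposition has $|A\setminus Z|\le m\pi_v(V\setminus Z)$. ∎

**Lemma 5 (spreading).** *Let $J$ be an outlier set, and let $s$ be an integer with $C_1b\log n\le s\le n-b$. In deterministic polynomial time one can find an admissible set, or an outlier set containing $J$ together with a solution of its spreading program at scale $s$.*

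*Proof.* Suppose that a set $Q$ satisfies

$$|Q|\le2b,\qquad Q\not\subseteq J,\qquad Cut(Q)\le\frac c{3b}|Q\setminus J| .\tag{13}$$

Then $|J\cup Q|<3b$ and $Cut(J\cup Q)\le c|J\cup Q|/(3b)$. Hence $J\cup Q$ is admissible or is a larger outlier set. It therefore suffices to find an admissible set or such a $Q$ whenever the program is infeasible.

Regard non-edges as edges of capacity zero. If the program is infeasible, multicommodity flow duality gives a pseudometric $d$ on $V$ with

$$\sum_{xy\in E}w_{xy}d(x,y)<\varphi\sum_{v\notin J}\ \min_{\pi_v}\sum_x\pi_v(x)d(v,x)\le\varphi\sum_{v\notin J}r_v=\varphi R .$$

Here $r_v$ is the least radius at which the closed ball around $v$ has at least $s$ vertices. The second inequality follows by taking $\pi_v$ uniform on $s$ vertices of that ball. The function $r$ is 1-Lipschitz, so Lemma 6 applies. We may assume that the light vertices have total radius more than $R/2$.

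For $j\in\mathbb Z$, let $V_j$ be the set of light vertices with $2^j\le r_v<2^{j+1}$. Let $E_j$ be the set of edges with an endpoint within distance $2^j/8$ of $V_j$. Such an endpoint $x$ has $\frac78 2^j\le r_x\le\frac{17}82^j$, which holds for at most two values of $j$. Each edge thus belongs to at most four sets $E_j$, and

$$\sum_j\sum_{xy\in E_j}w_{xy}d(x,y)<4\varphi R\le16\varphi\sum_j2^j|V_j| .$$

Fix $j$ with $\sum_{xy\in E_j}w_{xy}d(x,y)<16\varphi2^j|V_j|$.

Region growing [3] deterministically partitions a graph with edge lengths $d$ into clusters of diameter at most $\Delta$, cutting weight $O(\log n)\sum w_{xy}d(x,y)/\Delta$. Apply it to $(V,E_j)$ with $\Delta=2^j/8$. The weight cut is $O(\varphi\log n)|V_j|$.

A cluster containing some $v\in V_j$ lies within distance $2^j/8\le r_v/8$ of $v$. It therefore has fewer than $b$ vertices, and all its incident edges belong to $E_j$. These clusters cover $V_j$, so one of them, $Q$, satisfies

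$$Cut(Q)\le O(\varphi\log n)\,|Q\cap V_j| .$$

Since $V_j\cap J=\emptyset$ and $\varphi\le c/(32C_1b\log n)$, this gives (13) for large $C_1$. ∎

**Lemma 6 (balls).** *Let $s\le n-b$ and $\varphi=c/(32s)$. Let $d$ be a pseudometric on $V$, and let $r\ge0$ be 1-Lipschitz, with at most $s$ vertices at distance less than $r_v$ from each $v$. Suppose that*

$$\sum_{xy\in E}w_{xy}d(x,y)<\varphi R,\qquad\text{where } R=\sum_{v\notin J}r_v .$$

*Call a vertex $v\notin J$ light if $r_v>0$ and the closed ball $\mathcal B(v,r_v/8)$ has fewer than $b$ vertices. Then some ball is admissible, or the light vertices satisfy $\sum r_v>R/2$.*

*Proof.* Suppose that no ball is admissible. Call $v\notin J$ *heavy* if $r_v>0$ and $v$ is not light. For heavy $v$ and $t\in[r_v/8,r_v/4]$, the ball $\mathcal B(v,t)$ has between $b$ and $s$ vertices, so its cut value exceeds $c$. Integrating over $t$ gives

$$\frac{c\,r_v}8\le\sum_{xy\in E:\ \{x,y\}\cap\mathcal B(v,r_v/4)\ne\emptyset}w_{xy}d(x,y).$$

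If $x\in\mathcal B(v,r_v/4)$, then $r_x\ge3r_v/4>d(x,v)$. So each $x$ lies in at most $s$ of these balls. Summing over heavy $v$, we get

$$\frac c8\sum_{v\text{ heavy}}r_v\le2s\sum_{xy\in E}w_{xy}d(x,y)<2s\varphi R=\frac{cR}{16}.$$

The heavy vertices thus contribute less than $R/2$. ∎

**Lemma 7 (reduction).** *Let $G_0$ be a simple graph with $N$ vertices and edge set $F$. Let $1\le\mu\le|F|$, $k\ge1$, $\ell\ge3$ and $g=5^\ell$, with $gk\le N$. In polynomial time one can construct a graph $G$ with polynomially bounded weights, a budget $c$, and an integer $M\le4N^2$ with $\ell M\le n\le(\ell+1)M$, such that the following hold for $b=300M$.*

1. *$G$ is outlier-free for $(b,c)$.*
2. *If some $k$ vertices of $G_0$ span at least $\mu$ edges, then $PCut(\lfloor n/2\rfloor)\le c$.*
3. *If no $gk$ vertices of $G_0$ span at least $\mu$ edges, then no set is admissible.*

*Proof.* Choose a prime $q$ with $N<q\le2N$. Put $M=q^2$, and identify the vertices of $G_0$ with distinct elements of $\mathbb Z_q$.

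*Two set systems.* Fix $I\subseteq\mathbb Z_q$ of size $\lceil q/(gk)\rceil$. For a vertex $x$ of $G_0$, let

$$X_x=\{(\alpha,\beta)\in\mathbb Z_q^2:\alpha x+\beta\in I\}.$$

Under the uniform measure these are pairwise independent events, with a common probability between $1/(gk)$ and $2/(gk)$. Any $k$ of them cover at most $2M/g$ points. Any $gk$ of them cover at least $M/2$ points. Indeed, the number that occur has mean $\nu\ge1$ and second moment at most $\nu+\nu^2$, so it is positive with probability at least $\nu/(1+\nu)$.

Gabber and Galil [24] give five explicit permutations $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_4$ of $\mathbb Z_q^2$ such that $\mathcal N(X)=\bigcup_j\sigma_j(X)$ satisfies

$$|\mathcal N(X)\setminus X|\ge h|X|\Big(1-\frac{|X|}M\Big),\qquad h=\frac{2-\sqrt3}4>\frac1{15}.\tag{14}$$

*Construction.* We first build a weighted acyclic network. Its *gadget* consists of a source $\mathsf s$, a sink $\mathsf t$, and one node for each vertex and each edge of $G_0$. The gadget has at most $M$ nodes. There are also $\ell$ layers of nodes $(i,y)$, with $1\le i\le\ell$ and $y\in\mathbb Z_q^2$. Put $\Lambda=N^2M$. The arcs are as follows, with the weights of parallel arcs added.

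| Arc | Weight |
|---|---|
| $\mathsf s\to$ each edge of $G_0$ | $2M$ |
| each edge of $G_0\to$ each of its endpoints | $M$ |
| vertex $x\to(1,y)$, for $y\in X_x$ | $NM$ |
| $(i,y)\to(i+1,\sigma_j(y))$, for $i<\ell$ and $0\le j\le4$ | $\Lambda$ |
| $(\ell,y)\to\mathsf t$ | $5\Lambda$ |
| $\mathsf s\to v$ and $v\to\mathsf t$, for each vertex or edge $v$ of $G_0$ | $\Lambda$ |

At each vertex of $G_0$ and each node of layer 1, the outgoing weight is at least the incoming weight. Add an arc from $\mathsf s$ carrying the difference. The weights now form an $\mathsf s$–$\mathsf t$ flow of value $c_0$, with $5\Lambda M\le c_0\le6\Lambda M$. All weights are multiples of $M$.

To obtain $G$, forget the orientations and subtract 1 from the weight between $\mathsf s$ and each node of $F$. Set $c=c_0-\mu$.

*Cuts that separate the terminals.* Let $\mathsf t\in W$ and $\mathsf s\notin W$. Write $\mathrm{out}(W)$ for the weight of the arcs of the network that leave $W$. Flow conservation gives

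$$Cut(W)=c_0+2\,\mathrm{out}(W)-|W\cap F| .\tag{15}$$

*Other cuts.* Let $Z\ne\emptyset$ contain neither terminal. We claim that

$$Cut(Z)>c\min\{1,|Z|/b\}.\tag{16}$$

Write $Z_i\subseteq\mathbb Z_q^2$ for the part of $Z$ in layer $i$. Suppose first that $|Z_i|\ge2M/3$ for some $i$. In a path decomposition of the flow, paths of total value $5\Lambda|Z_i|$ visit this part, and each of them crosses the cut at least twice. Hence $Cut(Z)\ge20\Lambda M/3-|F|>c$.

Now suppose that $|Z_i|<2M/3$ for all $i$. For $i<\ell$ and $y\in\mathcal N(Z_i)\setminus Z_i$, the node $(i+1,y)$ is adjacent both to a node of $Z$ in layer $i$ and to $(i,y)\notin Z$. One of these two edges is cut. By (14), the weight cut between layers $i$ and $i+1$ is at least $\Lambda h|Z_i|/3$. In addition, each node of $Z$ in the gadget or in layer $\ell$ has an edge of weight at least $\Lambda$ to $\mathsf t$. Therefore

$$Cut(Z)\ge\frac{\Lambda h|Z|}3\ge\frac{c|Z|}{270M}>\frac{c|Z|}b ,$$

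which proves (16).

*Part 1.* By (15), every cut separating the terminals has value at least $c_0-|F|\ge c/2$. For any other nontrivial cut, apply (16) to the side without terminals. In both cases $Cut(Z)\ge\gamma c\min\{1,\mathrm{bal}(Z)/b\}$, so $G$ is outlier-free.

*Part 2.* Take $k$ vertices and $\mu$ edges spanned by them. Let $W$ consist of these nodes and all nodes reachable from them. Then $\mathrm{out}(W)=0$, and $Cut(W)=c$ by (15).

We have $|W_i|\le5^{i-1}\cdot2M/g$, so $W$ contains at most $M/2$ layer nodes, and $|W|\le3M/2\le n/2$. Add the remaining layer nodes one at a time, starting with layer $\ell$ and moving backwards. This keeps $\mathrm{out}(W)=0$ and $Cut(W)=c$. Since $\ell M\ge n/2$, at some point $|W|=\lfloor n/2\rfloor$.

*Part 3.* By (16), an admissible cut must separate the terminals. Let $W$ be its side containing $\mathsf t$. By (15),

$$0\le2\,\mathrm{out}(W)\le|W\cap F|-\mu<M .$$

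Since $\mathrm{out}(W)$ is a multiple of $M$, it is zero. So $W$ contains at least $\mu$ edges of $G_0$ and everything reachable from them. It therefore contains more than $gk$ vertices of $G_0$, which gives $|W_1|\ge M/2$.

Also $W_{i+1}\supseteq\mathcal N(W_i)\supseteq W_i$. By (14),

$$M-|W_{i+1}|\le(1-h/2)(M-|W_i|).$$

Summing this geometric series and adding the gadget gives $|V\setminus W|\le M/h+M<16M<b$. Hence the cut is not admissible. ∎
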